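# MINIMAX RATE ANALYSIS OF PROJECTED STOCHASTIC SUBGRADIENT METHOD WITH BIAS REFITTING FOR PARTIALLY REGULARIZED LIPSCHITZ LOSSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The support vector machine with a bias term is strongly convex in its weights but not in its bias, so the $\mathcal O(t^{-1})$ theory of stochastic subgradient methods does not cover it. This paper studies ridge-regularized linear prediction with nonnegative Lipschitz convex losses, bounded regularized features, and $k$ unregularized coefficients whose features have a known law with finite second moments. The error of a weight vector is measured after minimizing over the unregularized coefficients. For every such law and all large sample sizes $t$, we determine the minimax error up to a factor depending only on $k$. It is attained by a restarted projected stochastic subgradient method that refits the unregularized coefficients on fresh samples. For a single bias the rate is $t^{-1}$, without any density or margin assumption. For a bias together with bounded unregularized covariates, it is $t^{-1}$ if and only if the covariates take finitely many values, and every rate $t^{-\gamma}$ with $0<\gamma<1$ occurs. The method also minimizes ridge-regularized spectral risks of Lipschitz convex losses at the rate $\mathcal O(t^{-1})$ when the spectrum is bounded.

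*2020 Mathematics Subject Classification.* 90C15, 90C25, 62C20.

*Key words and phrases.* bias term, minimax rate, partial strong convexity, projected stochastic subgradient method, support vector machine.

## 1. Introduction

We study a stochastic optimization problem in which only some of the variables carry strong convexity.

**Problem 1.1.** Let $W\subset\mathbb R^n$ be nonempty, bounded, closed, and convex. Let $\xi$ be a random element, and let $z=z(\xi)\in\mathbb R^k$ have law $\pi$ with $\mathbb E[zz^\top]=I$. Put
$$f(w,b):=\mathbb E[r(w,\xi)]+\mathbb E\big[l\big(q(w,\xi)+\langle b,z\rangle,\xi\big)\big],$$
where both expectations are finite, $l(\cdot,\xi)$ is nonnegative, convex, and $1$-Lipschitz, and $q(\cdot,\xi)$ is $R$-Lipschitz. Assume that $f(w,b)-(c/2)\|w\|^2$ is convex on $W\times\mathbb R^k$ for some $c>0$. The task is to
$$\text{minimize }\ \varphi(w):=\inf_{b\in\mathbb R^k}f(w,b)\ \text{ subject to } w\in W.$$

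We denote the solution by $w^\star$ and put $\varphi^\star:=\varphi(w^\star)$. Any nonzero random vector $z$ with finite second moments can be normalized as above by a linear change of $b$.

The main example is *partially regularized linear prediction*:
$$f(w,b)=\frac c2\|w\|^2+\mathbb E\big[l(\langle w,x\rangle+\langle b,z\rangle,\xi)\big],\qquad \|x\|\le R.\tag{1.1}$$
Here we take $W:=\{w:\|w\|\le R/c\}$, which contains the unconstrained minimizer of $\varphi$. With $z\equiv1$ and $l(s,\xi)=\max\{0,1-ys\}$, $y\in\{\pm1\}$, this is the support vector machine (SVM) with bias $b$. Other choices give semiparametric SVMs [13] and quantile regression with unpenalized covariates.

For a $c$-strongly convex function on a closed convex set $X$, with stochastic subgradients $\mathsf G$, Sekine and Iiduka [11] analyzed the iteration
$$\mathsf d_s:=-\mathsf G(u_{s-1},\xi_s)+\beta_s\mathsf d_{s-1},\qquad u_s:=P_X(u_{s-1}+\gamma_s\mathsf d_s),\tag{1.2}$$
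where $\gamma_s:=2/(c(s+1))$ and $0\le\beta_s\le1/s$. They proved a mean squared error of $\mathcal O(t^{-1})$ after $t$ steps, as was known for $\beta_s=0$ [7, 9]. Their motivating example and their experiment concern the SVM with bias. That objective is not strongly convex in $(w,b)$, and the distinction matters: iteration (1.2) can leave a squared error of order $1/\log^2t$ in $w$ (Example 5.2).

The difficulty is discussed in the Pegasos paper [12, Section 6]. Regularizing $b$, or optimizing it on each mini-batch, changes the problem. Treating $f$ as merely convex gives the rate $\mathcal O(t^{-1/2})$. An outer search over $b$ needs only logarithmically many runs, but it has to compare objective values to the target accuracy, which requires passes over the data or many more samples. In fact, no method based on $t$ samples finds a pair $(w,b)$ with worst-case objective error $o(t^{-1/2})$ (Remark 5.3). Asymptotic normality of the linear SVM is known under density assumptions [6].

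The same obstacle arises in risk-averse optimization, where $b$ is the threshold in the conditional value-at-risk [10]. Sample complexities of order $\varepsilon^{-2}$ are known there [8], and this order cannot be improved for general nested problems with a nonsmooth outer function, even under strong convexity [16].

We show that the weights can converge faster than the pair, and we determine exactly how fast. Call a function $h\colon\mathbb R^k\to[-1,1]$ *admissible* if there is $\nu\in\mathbb R^k$ such that $h(z)\langle\nu,z\rangle>0$ whenever $h(z)\ne0$. Define
$$\omega_\pi(\varepsilon):=\sup\big\{\mathbb E|h(z)| :\ h\text{ is admissible and }\|\mathbb E[h(z)z]\|\le\varepsilon\big\}.\tag{1.3}$$
Our main result (Theorems 3.1 and 4.1) says that, for every $\pi$ and all large $t$, the minimax value of $\mathbb E[\varphi(\hat w)]-\varphi^\star$ over the problems (1.1) is
$$\frac{R^2}{c}\Big(\frac1t+\omega_\pi(t^{-1/2})^2\Big),$$
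up to a factor depending only on $k$. For $z\equiv1$ we have $\omega_\pi(\varepsilon)\le\varepsilon$, so a bias costs only a constant factor. One further unregularized covariate with bounded support and bounded density slows the rate to $t^{-1/2}$ (Corollary 4.2). To our knowledge, neither this characterization nor the distribution-free $\mathcal O(t^{-1})$ bound for a single bias was known.

The upper bound is attained by restarting (1.2) and refitting $b$ before each restart. The gain comes from the refit, and $\beta_s=0$ is allowed. The refit uses the sampled losses themselves. This is necessary in general: for median regression with a bias, every method that sees only stochastic subgradients has worst-case error $\Omega((\log t)/t)$ (Theorem 4.3).

Several ingredients have precedents. Epochs of doubling length are used in [4], and recentered quadratic regularization in [1]. Stationarity as an attainable goal when the minimizer cannot be estimated is studied in [2]. Expressing a minimax rate through a modulus follows [3, 17]. For finitely supported $\pi$, the slope of $\omega_\pi$ at zero is a constant of the type introduced by Hoffman [5].

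Section 2 collects the tools. Section 3 defines the method and proves the upper bound, and Section 4 proves the lower bounds. Section 5 treats the SVM and spectral risks, and Section 6 summarizes the results.

## 2. Mathematical preliminaries

All maps and selections are taken to be measurable. The letter $C$ denotes a positive absolute constant that may change between occurrences, and $P_X$ is the metric projection onto $X$. A subgradient of a function on a convex set is a vector satisfying the subgradient inequality on that set. We write $\partial_bf$ for the subdifferential with respect to $b$. For $v\in\mathbb R^k$, define the *tilted objective*
$$\varphi_v(w):=\inf_{b\in\mathbb R^k}\{f(w,b)-\langle v,b\rangle\}\in[-\infty,\infty).$$

A *modulus* is a nondecreasing function $\Omega\colon(0,\infty)\to(0,\infty)$ such that $\Omega(s\varepsilon)\le s\Omega(\varepsilon)$ for $s\ge1$. We set $\Omega(0):=0$. The function $\omega_\pi$ is a modulus: replacing $h$ by $h/s$ gives the inequality, and small multiples of $\operatorname{sgn}z_1$ give positivity.

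**Proposition 2.1.** [15, Theorems 2.6.7 and 2.14.1] *Let $\mathcal G$ be a countable class of functions whose subgraphs have Vapnik–Chervonenkis dimension at most $V$, where $V\ge1$. Suppose that $|g|\le g_0$ for all $g\in\mathcal G$. For independent copies $\xi_i$ of $\xi$,*
$$\mathbb E\Big[\sup_{g\in\mathcal G}\Big|\frac1m\sum_{i=1}^mg(\xi_i)-\mathbb E[g(\xi)]\Big|^2\Big]\le\frac{CV}{m}\,\mathbb E[g_0(\xi)^2].$$

**Proposition 2.2.** [14, Theorem 2.2 and Section 2.4] *If $\chi^2(P^+\|P^-)\le8/t$, then every test between $P^+$ and $P^-$ based on $t$ independent samples errs with probability at least $e^{-8}/4$ under one of them.*

We also use the fact that Bernoulli laws with parameters $(1\pm\varepsilon)/2$ have $\chi^2$ and Kullback–Leibler divergences at most $8\varepsilon^2$ when $\varepsilon\le1/2$.

The next statement is the estimate of [7] and [11, proof of Theorem 3.1(b)]. We repeat the argument because we need its constant.

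**Proposition 2.3.** *Let $g$ be $c$-strongly convex on a compact convex set $X$. Suppose that, at each $u\in X$, $\mathbb E[\mathsf G(u,\xi)]$ is a subgradient of $g$ and $\mathbb E\|\mathsf G(u,\xi)\|^2\le\tilde B^2$. Run (1.2) from $u_0\in X$ and $\mathsf d_0:=0$, and put $\bar u:=\frac{2}{m(m+1)}\sum_{s=1}^msu_{s-1}$. Then*
$$\mathbb E[g(\bar u)]-\min_Xg\le\frac{16\tilde B^2}{cm}.$$

*Proof.* Strong monotonicity gives $\operatorname{diam}X\le2\tilde B/c$. Since $\mathsf d_0=0$ and $\beta_s\le1/2$ for $s\ge2$, induction gives $(\mathbb E\|\mathsf d_s\|^2)^{1/2}\le2\tilde B$. Let $u^\star$ be the minimizer and $A_s:=\mathbb E\|u_s-u^\star\|^2$. As $P_X$ is nonexpansive,
$$A_s\le(1-c\gamma_s)A_{s-1}-2\gamma_s\mathbb E[g(u_{s-1})-g(u^\star)]+4\gamma_s^2\tilde B^2+\frac{8\gamma_s\beta_s\tilde B^2}{c}.$$
Therefore
$$s\,\mathbb E[g(u_{s-1})-g(u^\star)]\le\frac{cs(s-1)}4A_{s-1}-\frac{cs(s+1)}4A_s+\frac{8\tilde B^2}c.$$
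Sum over $s\le m$ and use the convexity of $g$. □

## 3. Convergence rate analysis of proposed method

We assume the following access to Problem 1.1.

(i) Independent samples of $\xi$ are available. For each sample we can use $z$, the values $q(w,\xi)$, and the function $l(\cdot,\xi)$.

(ii) An oracle returns $\mathsf G(w,b,\xi)=(\mathsf G_w,\mathsf G_b)$, whose expectation is a subgradient of $f$ at $(w,b)\in W\times\mathbb R^k$.

(iii) $\mathbb E\|\mathsf G_w\|^2\le B^2$ and $\|\mathsf G_b\|\le\|z\|$.

For (1.1), the usual subgradient computed from a sample satisfies (ii) and (iii) with $B=2R$.

The method has two parameters, a modulus $\Omega$ and a number $K\ge1$. Choose $w^0\in W$. For $j=1,2,\ldots$, put $m:=2^j$ and perform the following steps, each on $m$ fresh samples.

**Step 1 (refit).** Form $\hat L(b):=\frac1m\sum_{i=1}^ml(q(w^{j-1},\xi_i)+\langle b,z(\xi_i)\rangle,\xi_i)$, and find $\hat b$ with
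$$\operatorname{dist}(0,\partial\hat L(\hat b))\le m^{-1/2}.\tag{3.1}$$

**Step 2 (subgradient steps).** Put $\kappa:=16\sqrt{Km}\,\Omega(m^{-1/2})$. Starting from $(w^{j-1},0)$ and $\mathsf d_0=0$, apply $m$ steps of (1.2) to
$$g(w,p):=f(w,\hat b+\kappa p)+\frac c2\|p\|^2\quad\text{on}\quad X:=W\times\{p:\|p\|\le\kappa\sqrt K/c\},$$
with the oracle $(\mathsf G_w,\kappa\mathsf G_b+cp)$. Let $w^j$ be the $w$-component of the average $\bar u$ in Proposition 2.3.

Any minimizer of $\hat L$ satisfies (3.1). So does any minimizer of the coercive function $\hat L(b)+m^{-1/2}\|b\|$, so Step 1 is always possible. We write $\hat w_t$ for the last $w^j$ obtained within the first $t$ samples.

**Theorem 3.1.** *There are constants $K_k$ and $C_k$, depending only on $k$, with the following property. Under the conditions of Problem 1.1 and (i)–(iii), let $\omega\ge\omega_\pi$ be a modulus, and run the method with $\Omega:=2R\omega$ and $K:=K_k$. Then, for all $t\ge1$,*
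$$\frac c2\,\mathbb E\|\hat w_t-w^\star\|^2\le\mathbb E[\varphi(\hat w_t)]-\varphi^\star\le\frac{C_k}c\Big(\frac{B^2}t+R^2\omega(t^{-1/2})^2\Big).$$

The point $\hat b$ need not be close to an optimal bias. We show instead that it is exactly optimal at $w^{j-1}$ for a slightly tilted problem, and that a small tilt changes the slope of $\varphi$ only slightly.

**Lemma 3.2.** *In Problem 1.1, if $\varphi_v$ is finite at one point, then it is finite on $W$, and $\varphi_v-\varphi$ is $2R\omega_\pi(\|v\|)$-Lipschitz.*

*Proof.* We may assume $v\neq0$. Fix $w_0,w_1\in W$ and $\delta>0$, and put
$$q_\theta:=(1-\theta)q(w_0,\xi)+\theta q(w_1,\xi),\qquad l_\delta(s):=\frac1{2\delta}\int_{-\delta}^\delta l(s+\tau,\xi)\,d\tau.$$
The function $l_\delta$ is convex, continuously differentiable, $1$-Lipschitz, and within $\delta$ of $l(\cdot,\xi)$. Define
$$\Psi_v(\theta):=\min_b\Big\{\mathbb E[l_\delta(q_\theta+\langle b,z\rangle)]-\langle v,b\rangle+\frac\delta2\|b\|^2\Big\}.$$
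The minimizer $b_v=b_v(\theta)$ is unique and bounded in $\theta$. Danskin's theorem gives
$$\Psi_v'(\theta)-\Psi_0'(\theta)=\mathbb E[\eta\,(q_1-q_0)],\qquad \eta:=l_\delta'(q_\theta+\langle b_v,z\rangle)-l_\delta'(q_\theta+\langle b_0,z\rangle).$$

Put $\nu:=b_v-b_0$. We have $|\eta|\le2$. Since $l_\delta'$ is nondecreasing, $\eta\langle\nu,z\rangle>0$ whenever $\eta\ne0$. Subtracting the optimality conditions for $b_v$ and $b_0$ gives
$$\mathbb E[\eta z]+\delta\nu=v.$$
The two terms on the left have a nonnegative inner product, so $\|\mathbb E[\eta z]\|\le\|v\|$.

The function $h(z):=\mathbb E[\eta\mid z]/2$ is admissible. Given $z$, the variable $\eta$ does not change sign, so $\mathbb E|\eta|=2\mathbb E|h|\le2\omega_\pi(\|v\|)$. Integration over $\theta\in[0,1]$ yields
$$\big|(\Psi_v-\Psi_0)(1)-(\Psi_v-\Psi_0)(0)\big|\le2R\omega_\pi(\|v\|)\|w_1-w_0\|.$$
As $\delta\downarrow0$, we have $\Psi_v(i)\to\varphi_v(w_i)-\mathbb E[r(w_i,\xi)]$ for $i=0,1$. The same holds for $\Psi_0$, whose limits are finite because $l\ge0$. Both assertions follow. □

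**Lemma 3.3.** *There is $K_k\ge k$, depending only on $k$, such that Step 1 applied at any fixed $w\in W$ gives*
$$\mathbb E\Big[\big(1+\sqrt m\operatorname{dist}(0,\partial_bf(w,\hat b))\big)^2\Big]\le K_k.$$

*Proof.* Put $L(b):=\mathbb E[\hat L(b)]$, so that $\partial L=\partial_bf(w,\cdot)$. Let
$$g_b(\xi):=l'_+(q(w,\xi)+\langle b,z\rangle,\xi)\,z,$$
where $l'_+$ is the right derivative. The sample mean and the expectation of $g_b$ are subgradients at $b$ of $\hat L$ and $L$, respectively. Let $Z$ be the supremum, over $b\in\mathbb Q^k$, of the distance between these two vectors.

Fix a coordinate $i$. For each $(\xi,a)$, the set $\{b\in\mathbb R^k:a<g_b(\xi)_i\}$ is empty, the whole space, or an open or closed half-space. Any $N$ such sets produce at most $(2N+1)^k$ membership patterns. Hence the subgraphs of the functions $g_b(\cdot)_i$ have Vapnik–Chervonenkis dimension bounded in terms of $k$. These functions are bounded in absolute value by $|z_i|$. By Proposition 2.1, $m\mathbb E[Z^2]$ is bounded in terms of $k$.

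At a point where $L$ and $\hat L$ are both differentiable, subgradients at nearby rational points converge to the gradients. Thus $\|\nabla(L-\hat L)\|\le Z$ almost everywhere, and $L-\hat L$ is $Z$-Lipschitz. By (3.1),
$$L(b)\ge L(\hat b)-(m^{-1/2}+Z)\|b-\hat b\|\qquad(b\in\mathbb R^k).$$
The subdifferential sum rule gives $\operatorname{dist}(0,\partial L(\hat b))\le m^{-1/2}+Z$, which proves the claim. □

The last lemma uses only the conclusions of the previous two. We state it in that form for use in Section 5.

**Lemma 3.4.** *Let $f\colon W\times\mathbb R^k\to\mathbb R$ be any function such that $f-(c/2)\|w\|^2$ is convex and $\varphi$ is finite. Assume (ii), with $\mathbb E\|\mathsf G_w\|^2\le B^2$ and $\mathbb E\|\mathsf G_b\|^2\le K$. Suppose further that:*

(a) *whenever $\varphi_v$ is finite at one point, $\varphi_v-\varphi$ is finite and $\Omega(\|v\|)$-Lipschitz on $W$;*

(b) *Step 1 is carried out by a procedure that uses $m$ samples and satisfies the inequality of Lemma 3.3 with the constant $K$.*

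*Then, for all $t\ge1$,*
$$\mathbb E[\varphi(\hat w_t)]-\varphi^\star\le\frac Cc\Big(\frac{B^2}t+K^2\Omega(t^{-1/2})^2\Big).$$

*Proof.* The function $\varphi$ is $B$-Lipschitz and $c$-strongly convex. Hence
$$\frac c2\|w-w^\star\|^2\le\varphi(w)-\varphi^\star\le\frac{2B^2}c\qquad(w\in W).\tag{3.2}$$
Consider epoch $j$ and condition on $w_0:=w^{j-1}$. Let $v$ be the element of least norm in $\partial_bf(w_0,\hat b)$, and put
$$\varepsilon:=m^{-1/2},\qquad D:=\|w_0-w^\star\|,\qquad\Lambda:=\Omega(\|v\|+\varepsilon),\qquad a:=c/\kappa^2.$$
By (b) and the definition of a modulus,
$$\mathbb E\|v\|^2\le K\varepsilon^2,\qquad\mathbb E[\Lambda^2]\le K\Omega(\varepsilon)^2.\tag{3.3}$$
Define
$$H(w,b):=f(w,b)-f(w_0,\hat b)-\langle v,b-\hat b\rangle+\varphi(w_0).$$
Since $\varphi_v(w_0)=f(w_0,\hat b)-\langle v,\hat b\rangle$, condition (a) gives, for all $(w,b)$,
$$H(w,b)\ge\varphi_v(w)-\varphi_v(w_0)+\varphi(w_0)\ge\varphi(w)-\Lambda\|w-w_0\|.\tag{3.4}$$

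We next find a bias near $\hat b$ to pair with $w^\star$. By (3.4), the function $H(w^\star,b)+\varepsilon\|b-\hat b\|$ is coercive, so it has a minimizer $b'$. The optimality condition provides a vector $e$ with
$$\|e\|\le\varepsilon,\qquad\langle e,b'-\hat b\rangle=\varepsilon\|b'-\hat b\|,\qquad v':=v-e\in\partial_bf(w^\star,b').$$
Thus $\varphi_{v'}(w^\star)=f(w^\star,b')-\langle v',b'\rangle$, while $\varphi_{v'}(w_0)\le f(w_0,\hat b)-\langle v',\hat b\rangle$. Applying (a) to $v'$, we obtain
$$H(w^\star,b')+\varepsilon\|b'-\hat b\|\le\varphi_{v'}(w^\star)-\varphi_{v'}(w_0)+\varphi(w_0)\le\varphi^\star+\Lambda D.\tag{3.5}$$
Together with (3.4) at $(w^\star,b')$, this gives
$$\|b'-\hat b\|\le2\Lambda D/\varepsilon.\tag{3.6}$$

Write $\bar u=(w^j,\bar p)$ for the output of Step 2, and put $\bar b:=\hat b+\kappa\bar p$ and $\Delta:=g(\bar u)-\min_Xg$. Since $f(w,\cdot)$ is $\sqrt K$-Lipschitz, the minimum of $g$ on $X$ is also its minimum on $W\times\mathbb R^k$. The function $g$ is $c$-strongly convex, and its oracle has second moment at most $B^2+4K\kappa^2$. Proposition 2.3 gives
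$$\mathbb E[\Delta]\le\frac{16(B^2+4K\kappa^2)}{cm}\le\frac Cc\Big(\frac{B^2}m+K^2\Omega(\varepsilon)^2\Big).\tag{3.7}$$
By the definition of $\Delta$ and Young's inequality,
$$\begin{aligned}H(w^j,\bar b)-H(w^\star,b')&\le\Delta+\frac a2\|b'-\hat b\|^2-\frac a2\|\bar b-\hat b\|^2-\langle v,\bar b-\hat b\rangle+\langle v,b'-\hat b\rangle\\&\le\Delta+a\|b'-\hat b\|^2+\frac{\|v\|^2}a.\end{aligned}$$
Combining this with (3.4)–(3.6) yields
$$\varphi(w^j)-\varphi^\star\le\Delta+\frac{\|v\|^2}a+\frac{4a\Lambda^2D^2}{\varepsilon^2}+2\Lambda D+\Lambda\|w^j-w^\star\|.\tag{3.8}$$

By (3.3) and the choice of $\kappa$, the second and third terms on the right have expectations at most $256K^2\Omega(\varepsilon)^2/c$ and $cD^2/64$. For the last two terms, Young's inequality and (3.2) give
$$2\Lambda D\le\frac{cD^2}{64}+\frac{64\Lambda^2}c,\qquad\Lambda\|w^j-w^\star\|\le\frac{\Lambda^2}c+\frac{\varphi(w^j)-\varphi^\star}2.$$
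Put
$$E_j:=\mathbb E[\varphi(w^j)]-\varphi^\star,\qquad\delta_j:=\frac{B^22^{-j}+K^2\Omega(2^{-j/2})^2}c.$$
Insert these bounds and (3.7) into (3.8), and use $cD^2\le2(\varphi(w_0)-\varphi^\star)$. For an absolute constant $C_0\ge1$, we get
$$E_j\le\tfrac18E_{j-1}+C_0\delta_j.$$
Since $\delta_{j-1}\le2\delta_j$ and $E_0\le2\delta_0$, induction gives $E_j\le2C_0\delta_j$. The first $j$ epochs use $2^{j+2}-4$ samples, so $\hat w_t=w^j$ for an index with $2^j>t/8$. The modulus property now gives the stated bound. □

*Proof of Theorem 3.1.* We have $\mathbb E\|\mathsf G_b\|^2\le\mathbb E\|z\|^2=k\le K_k$. Lemmas 3.2 and 3.3 verify conditions (a) and (b) of Lemma 3.4. That lemma and (3.2) give the two inequalities. □

## 4. Optimality of the convergence rate

Fix $n\ge1$, $c$, $R$, and $\pi$. Define the minimax error
$$\mathcal E_t(\pi):=\inf_{\hat w}\,\sup\ \big(\mathbb E[\varphi(\hat w)]-\varphi^\star\big).$$
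The supremum is over all problems (1.1) with $z\sim\pi$. The infimum is over all possibly randomized estimators that see $t$ complete samples.

**Theorem 4.1.** *Choose $\rho\ge1$ such that $\Sigma:=\mathbb E[zz^\top\mathbf 1\{\|z\|\le\rho\}]\succeq I/2$. For all $t\ge16\rho^2$,*
$$\frac1C\cdot\frac{R^2}c\Big(\frac1t+\omega_\pi(t^{-1/2})^2\Big)\le\mathcal E_t(\pi)\le4C_k\frac{R^2}c\Big(\frac1t+\omega_\pi(t^{-1/2})^2\Big).$$
*The lower bound holds already for the absolute loss $l(s,\xi)=|s-y|$ and for the smaller error $(c/2)\mathbb E\|\hat w-w^\star\|^2$.*

*Proof.* The upper bound is Theorem 3.1 with $B=2R$. For the lower bound, it suffices to use one coordinate of $x$, so take $n=1$. Put $\varepsilon:=t^{-1/2}$. Choose an admissible $h$, with associated vector $\nu$, such that
$$\mu:=\mathbb E|h|\ge\omega_\pi(\varepsilon)/2,\qquad v:=\mathbb E[hz],\qquad\|v\|\le\varepsilon.$$
The function $\psi(z):=\langle\Sigma^{-1}v,z\rangle\mathbf 1\{\|z\|\le\rho\}$ satisfies
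$$\mathbb E[\psi z]=v,\qquad\mathbb E[\psi^2]\le2\varepsilon^2,\qquad|\psi|\le\tfrac12.$$

Define two laws $P^\pm$ as follows. Draw $z\sim\pi$, and then draw $\eta\in\{-1,0,1\}$ with
$$P^\pm(\eta=0\mid z)=\frac{|h|}2,\qquad P^\pm(\eta=i\mid z)=\frac12-\frac{|h|}4\pm\frac{i\psi}4\quad(i\in\{-1,1\}).$$
Put $y:=Y\eta$, where $Y>0$ will be large. Put $x:=R\operatorname{sgn}h(z)$ if $\eta=0$, and $x:=0$ otherwise. The conditional probabilities of $\eta=1$ and $\eta=-1$ are at least $1/8$, so
$$\chi^2(P^+\|P^-)\le4\mathbb E[\psi^2]\le8/t.$$

For $\eta\ne0$, the quantity $|s-Y\eta|-Y$ decreases to $-\eta s$ as $Y\to\infty$. After subtraction of a constant, the objective under $P^\pm$ therefore decreases to
$$\frac c2w^2+\frac12\mathbb E\big[|h|\,(|Rw+S|\mp S)\big],\qquad S:=\operatorname{sgn}(h(z))\langle b,z\rangle.$$
Here we used $\mathbb E[\psi z]=\mathbb E[hz]$.

We have $|Rw+S|\mp S\ge\pm Rw$. Take $b=\pm M\nu$ and let $M\to\infty$. Admissibility gives $S\to\pm\infty$ wherever $h\ne0$, so this lower bound is approached, with the integrand bounded by $R|w|$. The infimum of the limiting objective over $b$ is thus
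$$\frac c2w^2\pm\frac{\mu R}2w,$$
and its minimizer is $\mp\mu R/(2c)\in W$.

Decreasing limits commute with the infimum over $b$, and Dini's theorem makes the resulting convergence uniform on $W$. For large $Y$, the solutions under $P^+$ and $P^-$ are consequently at least $\mu R/(2c)$ apart. Apply Proposition 2.2 to the test that selects the solution nearer to $\hat w$. Under one of the two laws,
$$\mathbb E|\hat w-w^\star|^2\ge\frac{e^{-8}}4\Big(\frac{\mu R}{4c}\Big)^2.$$

For the term $1/t$, let $z,\eta,\iota$ be independent, where $\eta$ is a uniform sign and $\iota$ is a sign with mean $\pm\varepsilon$. Put $y:=Y\eta$ and $x:=R\eta\iota$. The limiting objective is $(c/2)w^2\mp\varepsilon Rw$. The same argument gives the lower bound $R^2/(Cc^2t)$ for the squared distance. The larger of the two lower bounds is at least half their sum. □

We now evaluate the rate when the unregularized part consists of a bias and further covariates. In the next statement, the implied constants may depend on $\pi$, $c$, and $R$.

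**Corollary 4.2.** *Let $z$ be the normalized form of $(1,\zeta)$, where $\zeta$ is a bounded random vector.*

(a) *If $\zeta$ has finite support, then $\mathcal E_t(\pi)\asymp t^{-1}$. Otherwise $t\,\mathcal E_t(\pi)\to\infty$.*

(b) *If $\zeta$ is real valued and has a bounded density, then $\mathcal E_t(\pi)\asymp t^{-1/2}$.*

(c) *If $\mathbb P(\zeta=2^{-j})$ is proportional to $2^{-aj}$ for $j\ge0$, where $a>0$, then $\mathcal E_t(\pi)\asymp t^{-a/(a+1)}$.*

*Proof.* A linear isomorphism of the span of the support changes $\omega_\pi$ by at most a constant factor. We may therefore compute with $z=(1,\zeta)$.

(a) Suppose that the support is finite. For an admissible $h$, the vectors $\operatorname{sgn}(h(z))z$ with $h(z)\neq0$ lie in an open half-space through the origin. Their convex hull therefore has positive distance from the origin. There are finitely many sign patterns, so $\|\mathbb E[hz]\|\ge\delta\,\mathbb E|h|$ for a fixed $\delta>0$. Thus $\omega_\pi(\varepsilon)\le\varepsilon/\delta$.

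If the support is infinite, then for each $\delta>0$ it contains two distinct points within distance $\delta$. Both have first coordinate $1$, so some hyperplane through the origin strictly separates small neighborhoods of them. Choose $h$ supported on these neighborhoods, with opposite signs and equal masses. Then $0<\|\mathbb E[hz]\|\le\delta\,\mathbb E|h|$. Hence $\omega_\pi(\varepsilon)/\varepsilon$ is unbounded. Being nonincreasing in $\varepsilon$, it tends to infinity as $\varepsilon\downarrow0$.

(b) Let $|\zeta|\le M$, and let $h$ be feasible in (1.3). There is $\theta\in[-M,M]$ such that $h\cdot(\zeta-\theta)$ has constant sign. Therefore, for every $\delta>0$,
$$\mathbb E|h|\le\mathbb P(|\zeta-\theta|\le\delta)+\frac{|\mathbb E[h\cdot(\zeta-\theta)]|}\delta\le\mathbb P(|\zeta-\theta|\le\delta)+\frac{(M+1)\varepsilon}\delta.\tag{4.1}$$
Taking $\delta=\sqrt\varepsilon$ gives $\omega_\pi(\varepsilon)=\mathcal O(\sqrt\varepsilon)$.

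Conversely, for $\delta\le1$, some interval of length $\delta$ has probability at least $\delta/(2M+1)$. Split it into two intervals of equal probability. Let $h$ take opposite constant values on them and vanish elsewhere, with $\mathbb E|h|=\delta/(2M+1)$. Then $\mathbb E[h]=0$ and $|\mathbb E[h\zeta]|\le\delta^2$. Hence $\omega_\pi(\delta^2)\ge\delta/(2M+1)$.

(c) In (4.1), we can take $\theta=0$ or $\theta=\frac342^{-j}$ for some $j$. Then $|\zeta-\theta|\ge\zeta/4$ almost surely, so the right side is $\mathcal O(\delta^a+\varepsilon/\delta)$. Conversely, equal and opposite masses on the atoms $2^{-j}$ and $2^{-j-1}$ give $\mathbb E|h|\asymp2^{-aj}$ and $\|\mathbb E[hz]\|\asymp2^{-(a+1)j}$. Thus $\omega_\pi(\varepsilon)\asymp\varepsilon^{a/(a+1)}$.

In each case, Theorem 4.1 gives the assertion. □

The next theorem shows that assumption (i) cannot be dropped from Theorem 3.1. It covers (1.2) with any steps, momenta, restarts, and averaging determined by the oracle answers.

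**Theorem 4.3.** *Consider (1.1) with $n=1$, $z\equiv1$, $c=R=1$, and $l(s,\xi)=|s-y|$, where $|y|\le2$. At $(w,b)$, let the oracle draw a fresh sample and return only $(w+\eta x,\eta)$, where $\eta=1$ if $wx+b\ge y$ and $\eta=-1$ otherwise. For all large $t$ and every method making $t$ adaptive oracle calls, there is such a problem with*
$$\mathbb E|\hat w-w^\star|^2\ge\frac{\log t}{Ct}.$$

*Proof.* Put $\varepsilon^2:=(\log t)/(100t)$, $J:=\lfloor1/(2\varepsilon)\rfloor$, and $\theta_j:=2j\varepsilon$ for $1\le j\le J$. For $\iota\in\{\pm1\}$, define problem $(j,\iota)$ as follows. The feature $x$ is a uniform sign. With probability $\varepsilon$ we set $y:=\theta_j+\iota\varepsilon x$, and otherwise $y$ is uniform on $\{-2,2\}$. Then
$$f(w,b)=\frac{w^2}2+(1-\varepsilon)\mathbb E\max\{2,|wx+b|\}+\varepsilon\,\mathbb E|(w-\iota\varepsilon)x+b-\theta_j|.$$
For $|w|\le1$, both expectations are minimized at $b=\theta_j$. Hence $\varphi(w)=w^2/2+2(1-\varepsilon)+\varepsilon|w-\iota\varepsilon|$, and $w^\star=\iota\varepsilon$.

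An oracle answer is equivalent to the pair $(x,\eta)$. If the score $wx+b$ lies outside $[-2,2)$, then $\eta$ is the same for all problems. Otherwise,
$$\mathbb P(\eta=1\mid x)=\frac{1-\varepsilon}2+\varepsilon\mathbf 1\{wx+b\ge\theta_j+\iota\varepsilon x\}.$$
Let $P_{j,\iota}$ be the law of the interaction, and let $P_0$ be its law when this probability is replaced by $1/2$. The chain rule gives $\mathrm{KL}(P_{j,\iota}\|P_0)\le t\varepsilon^2$.

Let $N_j$ count the scores in $I_j:=[\theta_j-\varepsilon,\theta_j+\varepsilon)$, and put $\tau:=1/(100\varepsilon^2)$. The intervals are disjoint. By Markov's inequality, for large $t$ some $j$ satisfies
$$P_0(N_j>\tau)\le\frac t{\tau J}\le t^{-1/3}.$$
For any event $A$, the data processing inequality gives $P(A)\log(1/P_0(A))\le\mathrm{KL}(P\|P_0)+\log2$. Hence $P_{j,\iota}(N_j>\tau)\le1/10$ for both signs and all large $t$.

Problems $(j,1)$ and $(j,-1)$ give different answer laws only for scores in $I_j$. Stop the interaction just before the number of such answers would exceed $\tau$. The two stopped laws have Kullback–Leibler divergence at most $8\varepsilon^2\tau=0.08$, so their total variation distance is at most $1/5$ by Pinsker's inequality. The two laws of $\hat w$ are therefore within total variation distance $2/5$. For one sign, $|\hat w-\iota\varepsilon|\ge\varepsilon$ with probability at least $3/10$. □

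## 5. Application to support vector machines and risk-averse optimization

**Corollary 5.1.** *For the SVM with bias, regularization parameter $c=\lambda$, and any data distribution with $\|x\|\le R$, the proposed method with $\omega(\varepsilon)=\varepsilon$ satisfies*
$$\mathbb E\Big[\min_bf(\hat w_t,b)\Big]-\min_{w,b}f(w,b)\le\frac{CR^2}{\lambda t},\qquad\mathbb E\|\hat w_t-w^\star\|^2\le\frac{CR^2}{\lambda^2t},$$
*and uses $\mathcal O(nt)$ arithmetic operations. For a training set of $M$ points, a pair $(w,b)$ with expected objective error at most $\varepsilon$ is obtained in $\mathcal O(n(M+R^2/(\lambda\varepsilon)))$ operations.*

*Proof.* The error bounds are Theorem 3.1 with $k=1$ and $B=2R$. Let $m_+$ be the number of positive labels in Step 1. Away from its breakpoints, $m\hat L$ has derivative
$$\#\{i:y_i-\langle w,x_i\rangle<b\}-m_+.$$
Hence the $\max\{1,m_+\}$-th smallest of the numbers $y_i-\langle w,x_i\rangle$ minimizes $\hat L$. It can be found by linear-time selection. Applying the same selection once to the whole training set gives an optimal bias for $\hat w_t$. □

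For the SVM, assumption (i) needs no additional access. The stochastic subgradient at the origin is $-y(x,1)$, which reveals the sample.

**Example 5.2.** Iteration (1.2) alone does not have this guarantee. Fix a large $t$, and let $n=1$, $x\equiv1$, $\lambda=10$, and $\mathbb E[y]=\varepsilon:=1/\log(t+1)$. Then $w^\star=0$, because $b$ can absorb $w$. Run (1.2) on $(w,b)$ from the origin, with $\beta_s=0$ and $X$ a centered ball of radius at least $2$. As long as $|w|+|b|<1$, the iterates agree with
$$w_s=\frac1{5s(s+1)}\sum_{i=1}^siy_i,\qquad b_s=\frac15\sum_{i=1}^s\frac{y_i}{i+1}.$$
For $s\le t$, these sequences satisfy $|w_s|\le0.1$, $|\mathbb E[b_s]|\le0.2$, and $\operatorname{Var}b_s\le0.03$. By Kolmogorov's inequality, $\max_{s\le t}|b_s-\mathbb E[b_s]|\le1/2$ with probability at least $0.88$. On this event the formulas hold up to time $t$. The formula for $w_t$ has mean $\varepsilon/10$ and variance $\mathcal O(1/t)$. The actual iterate therefore satisfies $\mathbb E|w_t-w^\star|^2\ge1/(C\log^2t)$.

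**Remark 5.3.** The minimization over $b$ in Corollary 5.1 cannot be replaced by an estimate of $b$ from the $t$ samples. Take $x\equiv0$ and $\mathbb E[y]=\pm\varepsilon$, where $\varepsilon=t^{-1/2}$ and $t\ge4$. The optimal value is $1-\varepsilon$, whereas $f(w,b)\ge1$ if $b$ has the wrong sign. By Proposition 2.2, every estimated pair has expected objective error at least $1/(C\sqrt t)$ under one of the two laws.

We finally consider risk-averse problems. A *spectrum* is a nonnegative nondecreasing function $\sigma$ on $(0,1)$ with integral $1$. The *spectral risk* of an integrable random variable $Q$ is
$$\mathcal R_\sigma(Q):=\int_0^1\sigma(p)F_Q^{-1}(p)\,dp,$$
where $F_Q^{-1}$ is the quantile function. The choice $\sigma=\alpha^{-1}\mathbf 1_{(1-\alpha,1)}$ gives the conditional value-at-risk. A general spectrum involves infinitely many thresholds, but the rate is unchanged.

**Corollary 5.4.** *Let $\sigma\le A$ be a spectrum. Let $q(\cdot,\xi)$ be convex and $R$-Lipschitz on $\mathbb R^n$, with $q(w,\xi)$ integrable, and suppose that its values and subgradients can be computed for each sample. Put*
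$$\Phi(w):=\frac c2\|w\|^2+\mathcal R_\sigma(q(w,\xi)),\qquad B:=AR+c\max_{w\in W}\|w\|.$$
*For every $t\ge1$, a version of the proposed method using at most $t$ samples returns $\hat w\in W$ with*
$$\mathbb E[\Phi(\hat w)]-\min_W\Phi\le\frac{CB^2}{ct}.$$

*Proof.* Put $N:=\lceil\sqrt t\rceil$ and $\tilde\sigma:=(A/N)\lfloor N\sigma/A\rfloor$. For $1\le i\le N$, let $\alpha_i$ be the length of the interval $\{\sigma\ge iA/N\}$. Define, for $b\in\mathbb R^N$,
$$f(w,b):=\frac c2\|w\|^2+\frac1N\sum_{i=1}^N\mathbb E\big[(Aq(w,\xi)+\sqrt Nb_i)_+-\alpha_i\sqrt Nb_i\big].$$
For $\alpha\in[0,1]$, the Rockafellar–Uryasev formula [10] reads
$$\int_{1-\alpha}^1F_Q^{-1}(p)\,dp=\inf_{s\in\mathbb R}\{\mathbb E(Q+s)_+-\alpha s\}.$$
Thus $\varphi=\inf_bf(\cdot,b)$ is the function $\Phi$ with $\sigma$ replaced by $\tilde\sigma$. The function $f-(c/2)\|w\|^2$ is convex, and the natural oracle satisfies $\|\mathsf G_w\|\le B$ and $\|\mathsf G_b\|\le1$.

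With the quadratic term included, the $i$th summand is an instance of Problem 1.1. It has $z\equiv1$, score $Aq$, loss $l_i(s)=s_+-\alpha_is$, bias $\sqrt Nb_i$, and $r=(c/2)\|w\|^2+\alpha_iAq$. Apply Lemma 3.2 to each summand. When $\varphi_v$ is finite at one point, $\varphi_v-\varphi$ is Lipschitz with constant
$$\frac1N\sum_{i=1}^N2AR\sqrt N|v_i|\le2AR\|v\|.$$
In Step 1, refit the $N$ scalar biases separately on the same $m$ samples. The quantity $\operatorname{dist}(0,\partial_bf(w,\hat b))^2$ is the average of its $N$ scalar counterparts. Lemma 3.3 therefore gives condition (b) of Lemma 3.4 with $K=4K_1$. That lemma, with $\Omega(\varepsilon)=2AR\varepsilon$, yields
$$\mathbb E[\varphi(\hat w)]-\min_W\varphi\le\frac{CB^2}{ct}.$$

Every quantile of $q(w,\xi)$ is $R$-Lipschitz in $w$, and $0\le\sigma-\tilde\sigma\le A/N$. Hence $\Phi-\varphi$ is $(AR/N)$-Lipschitz. If $w^\circ$ minimizes the $c$-strongly convex function $\Phi$ on $W$, then
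$$\begin{aligned}\Phi(\hat w)-\Phi(w^\circ)&\le\varphi(\hat w)-\min_W\varphi+\frac{AR}N\|\hat w-w^\circ\|\\&\le\varphi(\hat w)-\min_W\varphi+\frac{A^2R^2}{cN^2}+\frac{\Phi(\hat w)-\Phi(w^\circ)}2.\end{aligned}$$
Rearrange and take expectations. □

## 6. Conclusion

For partially regularized linear prediction with Lipschitz convex losses, the minimax error of the weights is determined by the law of the unregularized features through the modulus (1.3). Restarting the projected stochastic subgradient method and refitting the unregularized coefficients attains this error up to a factor depending only on their number. In particular, the $\mathcal O(t^{-1})$ rate holds for the weights of the SVM with bias and bounded features, and for ridge-regularized spectral risks with bounded spectrum. The method needs $c$, $R$, and an upper bound on the modulus. We have not optimized the constants, and the sharp dependence on $k$ remains open.
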